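# OPTIMALLY TUNING THE DIRECTIONS OF CENTRAL FINITE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pilot run can tune the perturbation size of a central finite-difference gradient estimator, which optimizes the constant in a mean squared error of order $n^{-2/3}$. We determine how much more is gained when the pilot also tunes the directions. For a five-times continuously differentiable function in fixed dimension $d$, a pilot of $m$ samples selects $d$ perturbation vectors, and $n$ fresh central differences along them give the estimate. For $m\le n^{3/4}$ and Gaussian noise, the local minimax error of such schemes has order $n^{-2/3}m^{-2\alpha/15}$. Here $\alpha$ is $1$, $1/3$, $(d-1)/(3d-2)$ or $0$, according to how the cubic Taylor term factors. For $d\ge3$, almost every cubic term has $\alpha=1$, and the result then extends to $m=n$, where the order is $n^{-4/5}$. When $\alpha=0$ and $m\to\infty$, we find the exact first-order constant. One procedure attains all these bounds without knowing the function or the noise level.

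## 1 INTRODUCTION

We study the estimation of a gradient from noisy evaluations of a black-box function. The usual tool is the central finite-difference (CFD) estimator. With $n$ pairs of evaluations and a perturbation of order $n^{-1/6}$, its mean squared error (MSE) has order $n^{-2/3}$ (Fox and Glynn 1989, Zazanis and Suri 1993). If only a bound on the third-order Taylor remainder is available, this order is minimax (Lam, Li, and Zhang 2021).

The best perturbation size depends on the third derivative and the noise variance. For five-times continuously differentiable functions of one variable, Li and Lam (2020) proposed to estimate these in a pilot stage and then run standard CFD with the resulting size. They left the multi-dimensional case as a future direction. Li, Lam, and Peng (2026) proved that a negligible pilot attains the first-order MSE of an oracle, and treated coordinatewise differences and simultaneous perturbation in several dimensions. Other refinements reuse the pilot samples (Liang, Liu, and Zhang 2024) or weight runs of different sizes (Lam, Zhang, and Zhang 2023). These works improve the constant in front of $n^{-2/3}$, and do not learn the directions of perturbation.

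We keep the two-stage format and the same smoothness, but let a pilot of $m$ samples choose any basis of $d$ perturbation vectors. This changes the order of the error. If $d\ge3$, then for almost every cubic Taylor term our procedure has MSE $O(n^{-2/3}m^{-2/15})$ for all $m\le n$. Its ratio to the MSE of the coordinatewise oracle thus tends to zero, however slowly the pilot grows. We also classify all the exceptional cubic terms. They fall into three types, whose rates we find for $m\le n^{3/4}$. Only one type keeps the order $n^{-2/3}$, and for it we obtain the exact constant. Under Gaussian noise, each result has a matching local minimax lower bound that allows an arbitrary sequential pilot.

The closest work on choosing directions is Lengyel et al. (2023), who optimize the sample set of a forward simplex gradient for a given Hessian. The ideas of aligning difference vectors with the zeros of the leading error term, and of lengthening them where that term is small, appear there. For central differences that term is cubic, and our exponents arise from having to learn it. Our lower bounds concern the tuning of CFD along $d$ vectors. They do not cover explicit bias subtraction, additional directions, or higher-order formulas. The last are well known to reach $n^{-4/5}$ at this smoothness (Fabian 1967, Polyak and Tsybakov 1990). One consequence of our results is that, for $d\ge 3$, plain CFD generically reaches this order by tuning alone.

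Section 2 formulates the problem and defines the four types, and Section 3 describes the procedure. Sections 4 and 5 analyze the pilot estimates and the choice of basis. Sections 6 and 7 derive the optimal order and the optimal constant. Section 8 gives examples, and Section 9 concludes.

## 2 SETTING AND MOTIVATION

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and let $f\in C^5(\mathbb B)$. The target is $\nabla f(0)$. An evaluation at $x\in\mathbb B$ returns $\hat f(x)=f(x)+\xi(x)$. Given the past, the noise $\xi(x)$ has mean zero and a law that depends only on $x$. Its variance $\sigma^2(x)$ is bounded on $\mathbb B$ and continuous at $0$, and $\sigma=\sigma(0)>0$. By *Gaussian noise* we mean that $\xi(x)\sim N(0,\sigma^2)$ for all $x$. One *sample* consists of two evaluations.

Write $|\cdot|$ for the Euclidean norm and $\|D^kf\|_\infty=\sup_{x\in\mathbb B,|u|=1}|\partial_u^kf(x)|$. For a cubic form $S$, that is, a homogeneous polynomial of degree three, put $\|S\|=\max_{|u|=1}|S(u)|$. The half-difference $y(v)=(\hat f(v)-\hat f(-v))/2$ has mean $\nabla f(0)\cdot v+g_f(v)$, where

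$$g_f=T_f+r_f,\qquad T_f(v)=\tfrac16\partial_v^3f(0),\qquad |r_f(v)|\le\tfrac1{120}\|D^5f\|_\infty|v|^5 .$$

For $d=1$ and $T_f(v)=Bv^3$ with $B\ne0$, the benchmark of Li and Lam (2020) is

$$\mathrm{MSE}_{\rm opt}=3\left(\frac{|B|\sigma^2}{4n}\right)^{2/3}(1+o(1)).\tag{1}$$

Suppose that all $T_f(e_i)$ are nonzero. Applying (1) to each coordinate and optimizing the allocation gives (1) with $|B|$ replaced by $(\sum_i|T_f(e_i)|^{2/5})^{5/2}$. We call this the *coordinatewise oracle*.

Now let $V=(v_1,\dots,v_d)$ be any basis in $\mathbb B$, with dual basis $w_1,\dots,w_d$, so that $w_i\cdot v_j=\mathbf 1\{i=j\}$. CFD along $V$, also called the centered simplex gradient, is

$$\widehat\theta=\sum_{i=1}^d\bar y_iw_i,\tag{2}$$

where $\bar y_i$ averages $n_i\ge1$ copies of $y(v_i)$ and $\sum_in_i\le n$. A *two-stage scheme* first makes at most $2m$ evaluations, possibly sequential and randomized, and uses them to select $V$ and the $n_i$. It then returns (2), computed from fresh samples. Following Li and Lam (2020), we call these the E-stage and the M-stage.

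For a function $\phi$, define

$$b(\phi,V)=\sum_i\phi(v_i)w_i,\qquad W=\sum_i|w_i|,\qquad \Lambda=\max_{\|S\|\le1}|b(S,V)|,\qquad Q=\sum_i|w_i||v_i|^5,$$

where the maximum is over cubic forms. Conditionally on the E-stage, the MSE is

$$L(f)=|b(g_f,V)|^2+\sum_i\frac{\sigma^2(v_i)+\sigma^2(-v_i)}{4n_i}|w_i|^2 .\tag{3}$$

Under Gaussian noise the last sum is at least $\sigma^2W^2/(2n)$, by the Cauchy–Schwarz inequality. For any $\beta\ge0$, the arithmetic–geometric mean inequality gives

$$\beta^2+\frac{\sigma^2W^2}{2n}\ge3\left(\frac{\beta W^2\sigma^2}{4n}\right)^{2/3}.\tag{4}$$

The vector $b(\phi,V)$ is the unique $p$ with $p\cdot v_i=\phi(v_i)$ for all $i$. Hence

$$\max_i\frac{|\phi(v_i)|}{|v_i|}\le|b(\phi,V)|\le W\max_i|\phi(v_i)|.\tag{5}$$

Apply (5) to $\nu\cdot x$, for a unit vector $\nu$, and to $(v_i\cdot x/|v_i|)^3$. Together with $|w_i||v_i|\ge1$, this yields

$$\max_i|\nu\cdot v_i|\ge1/W,\qquad\Lambda\ge\max_i|v_i|^2,\qquad Q\ge\max_i|v_i|^4.\tag{6}$$

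Replacing $V$ by $\delta V$ multiplies $b(S,V)$ and $\Lambda$ by $\delta^2$, $Q$ by $\delta^4$, and $W$ by $1/\delta$.

A scheme designed for one particular function could exploit its exact values, so we measure performance over a shrinking neighborhood. Fix $f_0\in C^5(\mathbb B)$ and write $T=T_{f_0}$, $h=m^{-1/10}$ and $\epsilon=h^2=m^{-1/5}$. Define

$$\mathcal F_m=\{f\in C^5(\mathbb B):\|D^k(f-f_0)\|_\infty\le h^{5-k},\ 0\le k\le5\},\qquad R=\sup_{f\in\mathcal F_m}\mathbb E_f|\widehat\theta-\nabla f(0)|^2 .$$

Every $f\in\mathcal F_m$ has $\|T_f-T\|\le\epsilon$, and an upper bound on $R$ also bounds the MSE at $f_0$. Throughout, $c$ and $C$ denote positive constants that may depend on $d$, $f_0$ and the noise laws, but not on $m$, $n$ or the scheme.

The reason to tune directions is that $b(T,V)=0$ when every $v_i$ is a zero of $T$. A nonzero cubic form in one variable has no nontrivial zeros. In several variables, the only obstruction is the following.

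**Lemma 1** If the real zeros of $T$ do not span $\mathbb R^d$, then $T(x)=(\nu\cdot x)q(x)$ for a unique unit vector $\nu$ and quadratic form $q$ with $q(x)\ge c(\nu\cdot x)^2$.

*Proof.* The zeros lie in a hyperplane $\nu^\perp$, so $T$ has constant sign on each of the two open half-spaces. These signs are opposite because $T$ is odd. Thus $T$ vanishes on $\nu^\perp$ and is divisible by $\nu\cdot x$. Orient $\nu$ so that $\{T>0\}=\{\nu\cdot x>0\}$, which determines it. The quotient $q$ is positive off $\nu^\perp$. It is therefore positive semidefinite with kernel inside $\nu^\perp$, and the inequality follows. □

Every cubic form thus has exactly one of four types, to which we attach an exponent $\alpha$.

| Type | Condition | $\alpha$ |
|---|---|---|
| I | the real zeros of $T$ span $\mathbb R^d$ | $1$ |
| II | not type I, and $1<\operatorname{rank}q<d$ | $1/3$ |
| III | not type I, and $1=\operatorname{rank}q<d$ | $(d-1)/(3d-2)$ |
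| IV | not type I, and $\operatorname{rank}q=d$ | $0$ |

The pairs $(\nu,q)$ form a manifold of dimension $d-1+\binom{d+1}2$. For $d\ge3$ this is smaller than $\binom{d+2}3$, the dimension of the space of cubic forms. So almost every cubic form in three or more variables has type I.

## 3 OVERVIEW OF THE DIRECTION-TUNED PROCEDURE

The E-stage estimates the whole cubic form and the noise variance. The M-stage minimizes an estimated MSE that includes two penalties: $\epsilon\Lambda$ for the error in the estimated cubic form, and $Q$ for the Taylor remainder. The procedure does not need to identify the type.

> **Algorithm 1: Direction-Tuned CFD**
>
> **E-stage:** Use at most $m$ samples to compute $\widehat T$ and $\widehat\sigma^2$ as in Section 4.
>
> **M-stage:** Among bases in $\mathbb B$, choose $\widehat V$ that minimizes
> $$\widehat H(V)=\left(|b(\widehat T,V)|+\epsilon\Lambda+Q\right)^2+\frac{\widehat\sigma^2W^2}{2n}$$
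> to within a factor $1+1/n$. Take $n_i=\lceil(n-d)|w_i|/W\rceil$ fresh samples along its $i$-th vector.
>
> **Return** the estimate (2).

The criterion is continuous, and its infimum is positive because $W\ge d$ and $\widehat\sigma>0$. A measurable choice is therefore the first qualifying basis in a fixed enumeration of the rational bases. The minimization uses no simulation, and we make no claim about its computational cost. The allocation satisfies $\sum_in_i\le n$ and $\sum_i|w_i|^2/n_i\le W^2/(n-d)$.

## 4 ESTIMATING THE CUBIC TERM AND THE VARIANCE

Fix points $x^{(1)},\dots,x^{(J)}\in\mathbb B$ at which the values of a polynomial $p\cdot x+S(x)$, with $S$ a cubic form, determine that polynomial. There are then fixed cubic forms $S_1,\dots,S_J$ such that

$$S=\sum_j\left(p\cdot x^{(j)}+S(x^{(j)})\right)S_j\qquad\text{for all }p\text{ and }S.$$

From now on assume $n\ge m\ge5J+1$, which implies $n\ge2d$. Put $M=\lfloor m/(5J+1)\rfloor$.

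We use the median-of-means device (Nemirovsky and Yudin 1983). Let $\tilde y_j$ be the median of five independent averages, each of $M$ copies of $y(hx^{(j)})$. With $2M$ further evaluations at the origin, set

$$\widehat T=h^{-3}\sum_j\tilde y_jS_j,\qquad\widehat\sigma^2=\frac1m+\frac1{2M}\sum_{k=1}^M\left(\hat f_{2k}(0)-\hat f_{2k-1}(0)\right)^2 .$$

The next theorem records the accuracy we need.

**Theorem 1** For $f\in\mathcal F_m$ we have $\|\widehat T-T\|\le\epsilon Z$, where $Z\ge1$ and $\mathbb EZ^5\le C$. The variables $Z$ and $\widehat\sigma$ are independent, and their laws do not depend on $f$. Moreover, $\mathbb E\widehat\sigma^2\le C$, $\mathbb E\widehat\sigma^{-4}\le C$, and $\widehat\sigma^2\to\sigma^2$ in $L^1$ as $m\to\infty$.

*Proof.* Let $\zeta_j=\tilde y_j-\mathbb Ey(hx^{(j)})$, which is a function of the noise alone. Then

$$\widehat T-T_f=h^{-3}\sum_j\left(r_f(hx^{(j)})+\zeta_j\right)S_j .$$

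We may therefore take $Z=C(1+h^{-5}\sum_j|\zeta_j|)$. Each average has variance at most $C/m=Ch^{10}$. If $|\zeta_j|>th^5$, then at least three of the five averages deviate from their mean by more than $th^5$. By Chebyshev's inequality this has probability at most $Ct^{-6}$, so $\mathbb EZ^5\le C$.

The variable $\widehat\sigma^2-1/m$ is an average of i.i.d. nonnegative variables with mean $\sigma^2$, which depend only on separate noise. This gives the bound on its mean, the independence and the $L^1$ convergence. Truncate the summands at a level where their mean exceeds $3\sigma^2/4$. Hoeffding's inequality then gives $\mathbb P(\widehat\sigma^2<\sigma^2/2)\le e^{-cM}$. Hence $\mathbb E\widehat\sigma^{-4}\le4\sigma^{-4}+m^2e^{-cM}\le C$. □

## 5 OPTIMIZING THE PERTURBATION VECTORS

When $T$ is known only to accuracy $\epsilon$, the relevant measure of bias is

$$G_\epsilon(V)=|b(T,V)|+\epsilon\Lambda .$$

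In view of (4), we want to minimize the scale-invariant product $G_\epsilon W^2$. The following theorem solves this deterministic problem up to constants and explains the four exponents. In this section, bases need not lie in $\mathbb B$.

**Theorem 2** Let $0<\epsilon\le1$. Put $\ell=1$ for type I and $\ell=\epsilon^{-\alpha}$ for the other types.

(a) Some basis satisfies $W\le C$, $G_\epsilon\le C\epsilon^\alpha$ and $\max_i|v_i|\le C\ell$.

(b) Every basis satisfies $G_\epsilon W^2\ge c\epsilon^\alpha$.

*Proof of (a).* For type I, take a fixed basis of zeros of $T$. For type IV, take any fixed basis.

For the other types we use two observations. First, stretching orthonormal coordinates of a fixed basis by factors at least one cannot increase $W$. Second, $\Lambda$ is at most a constant times the largest $|b(S,V)|$ over cubic monomials $S$ in those coordinates.

*Type II.* Let $K=\ker q$ and $s=\operatorname{rank}q$. Since $K\subset\nu^\perp$, we have $\nu\in K^\perp$, and $T$ is invariant under translation by $K$.

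The set $\{u\in K^\perp:T(u)=1\}$ lies in no affine hyperplane of $K^\perp$. To see this, suppose that $p\cdot u=\kappa$ on this set, with $0\ne p\in K^\perp$. By homogeneity, $(p\cdot u)^3=\kappa^3T(u)$ on an open half-space of $K^\perp$, and hence on all of $K^\perp$. Unique factorization then forces $s=1$, a contradiction.

Choose affinely independent points $u_0,\dots,u_s$ in this set, and an orthonormal basis $e_1,\dots,e_{d-s}$ of $K$. Let

$$V=(u_0+\ell e_1,\ \dots,\ u_s+\ell e_1,\ e_2,\ \dots,\ e_{d-s}).$$

This is a fixed basis stretched by $\ell$ in the coordinate $z=e_1\cdot x$, so $W\le C$. At every vector of $V$ we have $T=z/\ell$ and $z^3=\ell^2z$. Thus $|b(T,V)|=1/\ell$ and $|b(z^3,V)|=\ell^2$. Every other cubic monomial is $O(\ell^2)$ on $V$, so (5) gives $\Lambda\le C\ell^2$. Since $\ell=\epsilon^{-1/3}$, we obtain $G_\epsilon\le C\epsilon^{1/3}$.

*Type III.* Put $k=d-1$, and use orthonormal coordinates $z_0,\dots,z_k$ in which $T=Bz_0^3$ with $B>0$. Let $\mu=\epsilon^{-1/(3k+1)}$, so that $\ell=\mu^k$. Define $v_1,\dots,v_d$ by

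$$z_0(v_i)=i,\qquad z_j(v_i)=\mu^{k+1-j}\,i^{6j-3}\quad(1\le j\le k).$$

For $\mu=1$ these vectors form a basis, because a nonzero polynomial with at most $d$ monomials has at most $d-1$ positive roots (Descartes' rule). Hence $W\le C$ for all $\mu\ge1$. On $V$ we have $T=B\mu^{-k}z_1$, so $|b(T,V)|=B\mu^{-k}$.

A cubic monomial containing $z_0$ is $O(\mu^{2k})$ on $V$. For any other monomial $z_{j_1}z_{j_2}z_{j_3}$, put $t=j_1+j_2+j_3-1$. Its value at $v_i$ is

$$\mu^{2k+1}\cdot\mu^{k+1-t}\,i^{6t-3}.$$

If $t\le k$, the monomial agrees on $V$ with the linear function $\mu^{2k+1}z_t$, so its bias vector has length $\mu^{2k+1}$. If $t>k$, it is $O(\mu^{2k+1})$ on $V$, and (5) applies. Therefore $\Lambda\le C\mu^{2k+1}$, and $G_\epsilon\le C\mu^{-k}=C\epsilon^\alpha$.

*Proof of (b).* Rescale so that $W=1$. By (6), $\Lambda\ge1$, which settles type I. For types II and IV, use (6) to pick $v\in V$ with $|\nu\cdot v|\ge1$. For type IV, (5) gives $|b(T,V)|\ge q(v)/|v|\ge c|v|\ge c$. For type II, Lemma 1 gives $|T(v)|\ge c$, so

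$$G_\epsilon\ge c/|v|+\epsilon|v|^2\ge c\epsilon^{1/3}.$$

It remains to treat type III. Up to a constant factor we may assume $T=a^3$, where $a(x)=\nu\cdot x$. Consider the seminorm $N(\phi)=|b(\phi,V)|$, which depends only on the values of $\phi$ on $V$. We have $N(a)=1$. Put $\rho=N(a^3)$. The idea is to rebuild $a$ from powers of $a^3$, which shows that $\rho$ and $\Lambda$ cannot both be small.

Each $\phi$ agrees on $V$ with a linear form of norm $N(\phi)$, and a product of three linear forms is a cubic form. Consequently

$$N(\phi_1\phi_2\phi_3)\le\Lambda N(\phi_1)N(\phi_2)N(\phi_3),\qquad\text{and so}\qquad N(a^6\phi)\le\Lambda\rho^2N(\phi).\tag{7}$$

Let $\tau=1/64$ and $F(u)=(u+\tau)^{-1/3}$. Let $u_1,\dots,u_{d'}$, with $d'\le d$, be the distinct values of $a^6$ on $V$. Write the polynomial interpolating $F$ at these nodes in Newton's form:

$$\Pi(u)=\sum_{j=1}^{d'}\gamma_j\prod_{i<j}\frac{u-u_i}{u_i+\tau},\qquad\gamma_j=F[u_1,\dots,u_j]\prod_{i<j}(u_i+\tau).$$

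We have $F(u)=\frac{\sqrt3}{2\pi}\int_0^\infty t^{-1/3}(u+\tau+t)^{-1}dt$. Taking divided differences under the integral gives

$$|\gamma_j|=\frac{\sqrt3}{2\pi}\int_0^\infty\frac{t^{-1/3}}{u_j+\tau+t}\prod_{i<j}\frac{u_i+\tau}{u_i+\tau+t}\,dt\le F(u_j)\le4 .$$

By (7), multiplication by $(a^6-u_i)/(u_i+\tau)$ increases $N$ by a factor of at most $1+64\Lambda\rho^2$. Hence

$$N\left(a^3\Pi(a^6)\right)\le4d\rho\,(1+64\Lambda\rho^2)^{d-1}.$$

On the other hand, at every vector of $V$,

$$|a-a^3\Pi(a^6)|=|a|\left(1-\left(\frac{a^6}{a^6+\tau}\right)^{1/3}\right)\le\frac{|a|\tau}{a^6+\tau}\le\frac12 .$$

The last step follows by considering $|a|\le1/2$ and $|a|>1/2$ separately. By (5) and $N(a)=1$, we get $N(a^3\Pi(a^6))\ge1/2$. Thus

$$\rho\,(1+64\Lambda\rho^2)^{d-1}\ge\frac1{8d}.\tag{8}$$

If $G_\epsilon=\rho+\epsilon\Lambda$ exceeds $\epsilon^\alpha$, we are done. Otherwise $\Lambda\rho^2\le\epsilon^{3\alpha-1}=\epsilon^{-1/(3d-2)}$, and (8) gives $\rho\ge\epsilon^\alpha/(8d\cdot65^{d-1})$. □

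## 6 THE OPTIMAL ORDER OF THE ERROR

We next show that no pilot can avoid the bias measured by $G_\epsilon$, except by accepting a bias of order $h^4$. The proof uses standard testing inequalities (Tsybakov 2009, Chapter 2).

**Lemma 2** Suppose the noise is Gaussian. There are functions $f_0,f_1,\dots,f_{I-1}\in\mathcal F_m$, with $I$ depending only on $d$, that have the following properties.

(a) For any E-stage, the laws $\mathbb P_j$ of its outcome under $f_j$ satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le1/(2I^2)$.

(b) For any basis in $\mathbb B$, put $A=\max_j|b(g_{f_j},V)|$. Then $A\ge ch^4$ if $\max_i|v_i|>h$, and $A\ge cG_\epsilon(V)$ otherwise.

*Proof.* Let $\chi$ be a smooth even function that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Let $\psi_1,\dots,\psi_{I-1}$ list the three families

$$h^4x_k\,\chi(x/h),\qquad h^2S(x)\,\chi(x/(2h)),\qquad r_{f_0}(x)\,\chi(x/(2h)),$$

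where $1\le k\le d$ and $S$ ranges over the cubic monomials. Each $\psi_j$ is odd and satisfies $\|D^k\psi_j\|_\infty\le Ch^{5-k}$ for $0\le k\le5$. For the last function, this holds because $r_{f_0}\in C^5(\mathbb B)$ and its derivatives up to order four vanish at $0$.

Set $f_j=f_0+\eta\psi_j$ for a small constant $\eta>0$, so that $f_j\in\mathcal F_m$. The chain rule for the Kullback–Leibler divergence, which allows sequential designs, gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2m\,\frac{\eta^2\|\psi_j\|_\infty^2}{2\sigma^2}\le C\eta^2 .$$

This proves (a) for small $\eta$.

By linearity, $|b(g_{\psi_j},V)|\le2A/\eta$ for every $j\ge1$. Suppose some $|v_i|>h$. The $k$-th function of the first family has $g_\psi(v_i)=-h^4v_{ik}$. For a suitable $k$, (5) gives $|b(g_\psi,V)|\ge h^4/\sqrt d$.

Suppose instead that all $|v_i|\le h$. On $V$, the second family has $g_\psi=\epsilon S$, so $\epsilon\Lambda\le CA$. The last function has $g_\psi=r_{f_0}$ on $V$, so

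$$|b(T,V)|\le|b(g_{f_0},V)|+|b(r_{f_0},V)|\le CA .$$

This proves (b). □

The main theorem follows by combining Lemma 2 with Theorems 1 and 2.

**Theorem 3** Let $f_0\in C^5(\mathbb B)$ and $m\ge5J+1$. Assume $m\le n$ if $T$ has type I, and $m\le n^{3/4}$ otherwise. Then Algorithm 1 satisfies

$$R\le C\,n^{-2/3}m^{-2\alpha/15}.$$

Under Gaussian noise, every two-stage scheme, even one that knows $f_0$ and $\sigma$, satisfies

$$R\ge c\,n^{-2/3}m^{-2\alpha/15}.$$

*Proof.* Write $\Delta=n^{-2/3}\epsilon^{2\alpha/3}$ for the claimed rate.

*Upper bound.* Let $H$ be the criterion $\widehat H$ with $(T,\sigma)$ in place of $(\widehat T,\widehat\sigma)$. Since $|b(\widehat T-T,V)|\le Z\epsilon\Lambda$, every basis satisfies

$$\widehat H\le CZ^2\max(1,\widehat\sigma^2)\,H,\qquad H\le CZ^2\max(1,\widehat\sigma^{-2})\,\widehat H .$$

For $f\in\mathcal F_m$ we have $|b(g_f,V)|\le G_\epsilon(V)+CQ$. By (3) and the choice of the $n_i$, it follows that

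$$L(f)\le CH(\widehat V)\le CU\inf_VH(V),\qquad\text{where }U=Z^4(\widehat\sigma^2+\widehat\sigma^{-2}).\tag{9}$$

Theorem 1 gives $\mathbb EU\le C$. It therefore suffices to show that $\inf H\le C\Delta$.

Take $V$ from Theorem 2(a), and let $\delta=c_0(n\epsilon^{2\alpha})^{-1/6}$ with $c_0\le1$. The restriction on $m$ implies

$$\ell^{15}\le n\epsilon^{5\alpha}.$$

Indeed, this reads $m\le n$ for type I and $m^{4\alpha}\le n$ for the other types, where $\alpha\le1/3$. Consequently $\delta\ell\le c_0$ and $\ell^5\delta^2\le\epsilon^\alpha$. For small $c_0$, the basis $\delta V$ lies in $\mathbb B$, and

$$H(\delta V)\le C(\epsilon^\alpha\delta^2+\ell^5\delta^4)^2+\frac C{n\delta^2}\le C\Delta .$$

*Lower bound.* By (3), (4), Lemma 2(b) and Theorem 2(b), every outcome of the E-stage satisfies

$$\max_jL(f_j)\ge A^2+\frac{\sigma^2W^2}{2n}\ge c\min(h^8,\Delta)=c\Delta .$$

The equality holds because $h^8\ge\Delta$ is equivalent to $n\ge m^{(6-\alpha)/5}$, which is true in the stated range.

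For some $j$, the event $\{L(f_j)\ge c\Delta\}$ thus has $\mathbb P_0$-probability at least $1/I$. By Lemma 2(a) and Pinsker's inequality, its $\mathbb P_j$-probability is at least $1/(2I)$. Hence $R\ge\mathbb E_jL(f_j)\ge c\Delta/(2I)$. □

The functions $f_0$ and $f_1$ of Lemma 2 have gradients that differ by $\eta h^4$. By the usual two-point argument, any estimator that uses $O(m)$ evaluations with Gaussian noise has risk at least $cm^{-4/5}$ on $\mathcal F_m$. This has two consequences for type I. If $m=o(n)$, Algorithm 1 is more accurate in order than any estimate computed from the pilot alone. If $m=n$, its order $n^{-4/5}$ is optimal among all estimators with the same budget.

## 7 THE OPTIMAL FIRST-ORDER CONSTANT

We now extend (1) to every dimension. Define

$$B_*=\min_{\nu\cdot v=1}\frac{T(v)}{|v|}\ \text{ for type IV},\qquad B_*=0\ \text{ for the other types}.$$

For type IV the minimum is attained and positive, because $q$ is positive definite. The next lemma identifies $B_*$ as the best bias coefficient and shows that this bound is stable under perturbation.

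**Lemma 3** For type IV, $\inf_V|b(T,V)|W^2=B_*$. Moreover, every basis $V$ and function $\phi$ satisfy

$$|b(T+\phi,V)|\,W^2\ge B_*\left(1-CW\max_i\frac{|\phi(v_i)|}{|v_i|^2}\right).\tag{10}$$

*Proof.* Pick $v\in V$ with $|\nu\cdot v|\ge1/W$. By homogeneity, $|T(v)|/|v|\ge B_*(\nu\cdot v)^2\ge B_*/W^2$. Also $|T(v)|\ge c|v|^2/W$, so

$$|T(v)+\phi(v)|\ge|T(v)|\left(1-CW|\phi(v)|/|v|^2\right).$$

Now (5) gives (10). Taking $\phi=0$ shows that the infimum is at least $B_*$.

Conversely, let $v_1$ attain the minimum defining $B_*$, and put $p=T(v_1)v_1/|v_1|^2$. Then $|p|=B_*$ and $p\cdot v_1=T(v_1)$. Let $e_2,\dots,e_d$ be an orthonormal basis of $\nu^\perp$. At the two points $te_j\pm\nu$, the function $T(x)-p\cdot x$ equals $\pm t^2q(e_j)+O(t)$. For large $t$, it therefore vanishes at some $v_j=te_j+\tau_j\nu$ with $|\tau_j|\le1$.

As $t\to\infty$, the tuple $(v_1,v_2/t,\dots,v_d/t)$ converges to the basis $(v_1,e_2,\dots,e_d)$, whose first dual vector is $\nu$. So $V=(v_1,\dots,v_d)$ is eventually a basis, with $w_1\to\nu$ and $w_j\to0$ for $j\ge2$. Thus $W\to1$, while $b(T,V)=p$. □

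**Theorem 4** Let $f_0\in C^5(\mathbb B)$, and let $m,n\to\infty$ with $m\le n^{3/4}$. Put $R_*=3(B_*\sigma^2/4)^{2/3}$. Then Algorithm 1 satisfies

$$\limsup n^{2/3}R\le R_* .$$

Under Gaussian noise, every sequence of two-stage schemes satisfies $\liminf n^{2/3}R\ge R_*$.

*Proof.* For types I–III the result follows from Theorem 3, so assume type IV.

*Upper bound.* We argue along an arbitrary sequence of functions $f\in\mathcal F_m$. Fix a basis $V$, and rescale it by the constant multiple of $n^{-1/6}$ that gives equality in (4) with $\beta$ equal to the length of its cubic bias. For large $n$ the rescaled basis lies in $\mathbb B$. By Theorem 1, the value of $n^{2/3}\widehat H$ there converges in probability to $3(|b(T,V)|W^2\sigma^2/4)^{2/3}$. Since $V$ is arbitrary, Lemma 3 gives

$$n^{2/3}\widehat H(\widehat V)\le R_*+o_P(1).\tag{11}$$

In the rest of this part, all quantities are evaluated at $\widehat V$. By (11), $W=O_P(n^{1/6})$ and $\epsilon\Lambda=O_P(n^{-1/3})$. For $\phi=\widehat T-T$, (6) gives

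$$W\max_i\frac{|\phi(v_i)|}{|v_i|^2}\le WZ\epsilon\sqrt\Lambda=Z\sqrt\epsilon\cdot W\sqrt{\epsilon\Lambda}=o_P(1).$$

Hence (10) and (4) imply

$$n^{2/3}\left(|b(\widehat T,\widehat V)|^2+\frac{\widehat\sigma^2W^2}{2n}\right)\ge R_*-o_P(1).$$

The criterion $\widehat H(\widehat V)$ exceeds the expression in parentheses by at least $(\epsilon\Lambda+Q)^2$. Comparison with (11) shows that $\epsilon\Lambda+Q=o_P(n^{-1/3})$. Therefore

$$|b(g_f-\widehat T,\widehat V)|\le(Z+1)\epsilon\Lambda+CQ=o_P(n^{-1/3}).$$

By (6), $\max_i|v_i|\to0$ in probability, so $\sigma^2(\pm v_i)\to\sigma^2$ in probability. Now (3) and (11) give $n^{2/3}L(f)\le R_*+o_P(1)$.

Finally, the proof of Theorem 3 gives $n^{2/3}L(f)\le CU$, with $U$ as in (9). By Theorem 1, $U$ is a product of two independent factors, each uniformly integrable in $m$. So $U$ is uniformly integrable, and taking expectations proves the upper bound.

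*Lower bound.* It suffices to consider a subsequence along which $R=O(n^{-2/3})$. If $\max_i|v_i|>n^{-1/12}$, then Lemma 2(b), (6) and $m\le n^{3/4}$ give

$$A\ge c\min(h^4,\epsilon n^{-1/6})\ge cn^{-19/60}.$$

Let $\mathcal E_j=\{|b(g_{f_j},V)|\ge cn^{-19/60}\}$. Markov's inequality gives $\mathbb P_j(\mathcal E_j)=O(n^{-1/30})$. By data processing,

$$\mathbb P_0(\mathcal E_j)\log\frac1{\mathbb P_j(\mathcal E_j)}\le\mathrm{KL}(\mathbb P_0\|\mathbb P_j)+\log2,$$

so $\mathbb P_0(\mathcal E_j)\to0$ for every $j$. Also, (3) gives $\mathbb E_0W^2=O(n^{1/3})$. With $\mathbb P_0$-probability tending to one, we thus have

$$\max_i|v_i|\le n^{-1/12}\qquad\text{and}\qquad W\le n^{1/5}.$$

On this event, $W\max_i|r_{f_0}(v_i)|/|v_i|^2\le Cn^{-1/20}$. Applying (10) with $\phi=r_{f_0}$, and then (4), gives $n^{2/3}L(f_0)\ge R_*-o(1)$ on the same event. Taking expectations completes the proof. □

For $d=1$ we have $B_*=|B|$, and Theorem 4 recovers the constant in (1). In any dimension, choosing $v=\nu$ shows that $B_*\le\|T\|$. To first order, the whole gradient therefore costs no more than the benchmark (1) for the single direction with the largest third derivative. Since $m=o(n)$, the constant is unchanged if the pilot is charged to the budget.

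## 8 EXAMPLES

All four types occur in an additive version of the first test function of Li and Lam (2020). Let $f_0(x)=\sum_{i=1}^k\sin x_i$ with $1\le k\le d$, so that $T=-\frac16\sum_{i\le k}x_i^3$.

For $k\ge3$, the zeros of $T$ include $e_1-e_j$ for $2\le j\le k$, the vector $e_1+e_2-2^{1/3}e_3$, and $e_j$ for $j>k$. These span $\mathbb R^d$. For $k=2$, the factorization $x_1^3+x_2^3=(x_1+x_2)(x_1^2-x_1x_2+x_2^2)$ gives $\operatorname{rank}q=2$. For $k=1$ the rank is one. Under Gaussian noise and in the range of Theorem 3, we obtain the following orders.

| Case | Type | Optimal order of $R$ |
|---|---|---|
| $k\ge3$ | I | $n^{-2/3}m^{-2/15}$ |
| $k=2<d$ | II | $n^{-2/3}m^{-2/45}$ |
| $k=1<d$ | III | $n^{-2/3}m^{-2(d-1)/(45d-30)}$ |
| $k=d\le2$ | IV | $n^{-2/3}$ |

In the third row, each additional input on which $f_0$ does not depend strictly improves the exponent. The construction in Theorem 2 explains this: each such input allows one more group of large cubic monomials to be matched by a linear function.

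Tuning directions can also help when the order does not change. For $k=d=2$ we have $\nu=-(1,1)/\sqrt2$. If $e$ is a unit vector orthogonal to $\nu$, then

$$\frac{T(\nu+te)}{|\nu+te|}=\frac{1+3t^2}{6\sqrt2\,\sqrt{1+t^2}},$$

so $B_*=1/(6\sqrt2)$. The corresponding coefficient of the coordinatewise oracle is $2^{5/2}/6=8B_*$. By Theorem 4, the MSE of Algorithm 1 is asymptotically at most $8^{-2/3}=1/4$ times that of this oracle.

## 9 CONCLUSION

We determined the local minimax performance of pilot-tuned CFD along $d$ freely chosen vectors, for $C^5$ functions in fixed dimension, Gaussian noise and $m\le n^{3/4}$. With a growing pilot, the order $n^{-2/3}$ remains optimal exactly when the cubic Taylor term is a nonzero linear form times a definite quadratic form. This describes every nonzero cubic form in one variable, and almost none in three or more. In all other cases the error decreases by an explicit power of the pilot size.

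Three questions remain open. The rates for types II–IV with $m>n^{3/4}$ are not determined here. The constants in Theorem 3 depend on $f_0$ and $d$, so the transitions between types and the effect of growing dimension need a finer analysis. Practical use will also require an efficient method for the minimization in Algorithm 1 and a study of its finite-sample behavior.
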